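# Fixed points of asymptotically nonexpansive mappings under arbitrary renormings of asymptotically uniformly smooth spaces and scattered C\*-algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Banach space, we consider the common fixed-point problem (CFPP) of countably many commuting asymptotically nonexpansive self-mappings of a nonempty weakly compact convex set. We prove that its solution set is a nonempty nonexpansive retract whenever the space belongs to an isomorphically invariant class, whose members we call transfinitely smoothable. This class contains all asymptotically uniformly smooth spaces and all scattered C\*-algebras. It is stable under closed subspaces, $c_0$-sums and $\ell_r$-sums ($1<r<\infty$). No geometric property of the given norm and no asymptotic regularity is assumed. The proof combines a backward Halpern rule with a concentration theorem for Lipschitz maps on the infinite simplex. In particular, every renorming of $c_0$ has the weak fixed point property, and a C\*-algebra has this property if and only if it is scattered. Both statements hold for nonexpansive and for asymptotically nonexpansive mappings.

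## 1. Introduction

Let $X$ be a real Banach space and $\emptyset\ne C\subset X$ be bounded, closed and convex. The fixed-point set of $S:C\to C$ is denoted by $\mathrm{Fix}(S)$. The mapping $S$ is asymptotically nonexpansive if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ such that
$$\|S^nx-S^ny\|\le(1+\theta_n)\|x-y\|,\qquad\forall x,y\in C,\ n\ge1.$$
It is nonexpansive if one can take $\theta_n\equiv0$. The space $X$ has the weak fixed point property (w-FPP) for a class of mappings if every such self-mapping of a nonempty weakly compact convex subset of $X$ has a fixed point.

In 1972, Goebel and Kirk [12] proved that asymptotically nonexpansive mappings have fixed points when the norm is uniformly convex. Later work treated nearly uniformly convex norms [21], uniformly smooth norms [16] and norms with uniform normal structure [15]; see also [6]. All of these hypotheses concern the particular norm in which $S$ is asymptotically nonexpansive.

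The same is true of the iterative theory. In 2024, Ceng et al. [5] studied, in a Hilbert space, a hierarchical variational inequality (HVI) whose constraints include the CFPP of countably many nonexpansive mappings and an asymptotically nonexpansive mapping $S$. They assumed that the constraint set is nonempty. Under conditions on the parameters, they showed that their iterates $x_n$ converge strongly to the solution exactly when $S^nx_n-S^{n+1}x_n\to0$ and the steps are bounded. This raises a prior question. When is such a fixed-point constraint nonempty, and reachable by a nonexpansive retraction, if neither a good norm nor asymptotic regularity is available?

Some restriction on the space is needed, since Alspach [1] showed in 1981 that $L_1[0,1]$ fails the w-FPP for nonexpansive mappings. For nonexpansive mappings, the w-FPP was established for $c_0$ [17] and spaces sufficiently close to it [2], for $C[0,\omega^n]$ with $n$ finite [8], for nearly uniformly smooth norms [10], and for the compact operators on a Hilbert space [7]. Very recently, OpenAI [18] proved it for every reflexive space. Together with a theorem of Wiśnicki [20], this gives fixed points of asymptotically nonexpansive mappings in every superreflexive space. That deduction requires the fixed point property for all spaces finitely representable in $X$, so [18] supplies it only for superreflexive $X$.

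We prove the following (Theorem 3.7). *If $X$ is transfinitely smoothable (Definition 2.2) and $C$ is weakly compact, then countably many commuting asymptotically nonexpansive self-mappings of $C$ have a common fixed-point set which is a nonempty nonexpansive retract of $C$.* The hypothesis on $X$ holds, **for every equivalent norm**, in the following spaces:

- asymptotically uniformly smooth spaces, including $c_0$ and all superreflexive spaces;
- scattered C\*-algebras, including $C(K)$ for every scattered compact $K$;
- closed subspaces of iterated $c_0$- and $\ell_r$-sums of these spaces, such as the reflexive, non-superreflexive space $(\sum_n\ell_{1+1/n})_{\ell_2}$.

It follows that a C\*-algebra has the w-FPP if and only if it is scattered (Theorem 4.2). To our knowledge, this characterization, its special case $C[0,\omega^\omega]$, and the result for arbitrary renormings of $c_0$ are new even for nonexpansive mappings. We do not settle the asymptotically nonexpansive problem for all reflexive spaces.

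Our method is to run Halpern's iteration [13] backwards, so that its output is a Lipschitz function of a probability vector of parameters. We then show that these vectors can be chosen to make the outputs converge strongly. Nesting resolvents and convex combinations and taking weak limits of the outputs was suggested by [18], although no result of [18] is used. Lemma 3.4 adapts the concentration argument of Kalton and Randrianarivony [14], and the retraction arguments are due to Bruck [3, 4]. The main new step is Lemma 3.5, which turns approximate concentration into strong convergence and so permits a transfinite induction.

Sect. 2 contains the definitions and basic tools. Sect. 3 proves the concentration and fixed point theorems. Sect. 4 applies them to concrete spaces and to an HVI with the CFPP constraint.

## 2. Preliminaries

Throughout, $\mathbb N=\omega=\{0,1,2,\dots\}$, $\omega_1$ is the first uncountable ordinal, and $\mathcal U$ is a free ultrafilter on $\mathbb N$. Complex spaces are regarded as real spaces.

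Let $\mathcal T$ be a set of bounded linear operators defined on $X$. A sequence $\{x_m\}\subset X$ is called *$\mathcal T$-null* if $x_m\rightharpoonup0$ and $\|Tx_m\|\to0$ for all $T\in\mathcal T$.

**Definition 2.1.** Let $\mathcal Y$ be a class of Banach spaces. We call $X$ *smoothable over* $\mathcal Y$ if there are an equivalent norm $|\cdot|$ on $X$ and a countable, possibly empty, set $\mathcal T$ of bounded linear operators from $X$ into members of $\mathcal Y$ with the following property. For every $\varepsilon>0$ there is $\tau>0$ such that
$$\limsup_{m\to\infty}|x+x_m|\le1+\varepsilon\tau\tag{1}$$
whenever $|x|\le1$, $|x_m|\le\tau$ and $\{x_m\}$ is $\mathcal T$-null.

**Definition 2.2.** Put $\mathfrak S_0=\emptyset$. Let $\mathfrak S_{\xi+1}$ be the class of spaces smoothable over $\mathfrak S_\xi$, take unions at limit ordinals, and put $\mathfrak S=\mathfrak S_{\omega_1}$. A Banach space is *transfinitely smoothable* if each of its separable closed subspaces belongs to $\mathfrak S$.

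Taking $\mathcal T$ to consist of the identity shows that the classes $\mathfrak S_\xi$ increase. They are stable under isomorphisms and, by restriction, under closed subspaces. Countably many members of $\mathfrak S$ lie in one $\mathfrak S_\xi$ with $\xi<\omega_1$. Hence every space smoothable over $\mathfrak S$ belongs to $\mathfrak S$.

**Lemma 2.3.** *Let $\varepsilon,\tau$ be as in (1). If $\{x_m\}$ is $\mathcal T$-null, $|x_m|\le s$ with $s>0$, and $R\ge\max\{|x|,s/\tau\}$, then $\limsup_m|x+x_m|\le R+\varepsilon s$.*

*Proof.* Put $c=s/(\tau R)\in(0,1]$. By (1) and homogeneity, $\limsup_m|x+x_m/c|\le R(1+\varepsilon\tau)$. Now use $x+x_m=(1-c)x+c(x+x_m/c)$. ∎

The next lemma collects standard properties of resolvents.

**Lemma 2.4.** *Let $M$ be a nonempty closed convex subset of a Banach space, of diameter at most $D<\infty$, and let $T:M\to M$ be nonexpansive. For $j\in\mathbb N$ and $y\in M$, let $J_jy$ be the unique $v\in M$ with $v=\frac1{j+1}y+\frac j{j+1}Tv$. Then $J_j$ is nonexpansive, fixes every point of $\mathrm{Fix}(T)$, and satisfies*
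$$\|J_jy-TJ_jy\|\le\min\Big\{\frac D{j+1},\ \|y-Ty\|\Big\}.\tag{2}$$

*Proof.* The contraction principle gives existence and uniqueness, so fixed points of $T$ are fixed by $J_j$. Subtracting two defining equations gives nonexpansivity. Finally, $(j+1)\|v-Tv\|=\|y-Tv\|$. This is at most $D$, and also at most $\|y-Ty\|+\|y-v\|=\|y-Ty\|+j\|v-Tv\|$. ∎

Suppose that $C$ is nonempty, weakly compact and convex, and $I$ is a nonempty set. We regard $C^I$ as a closed convex subset of $\ell_\infty(I;X)$. It is compact in the product of the weak topologies, and the supremum distance is lower semicontinuous in that topology.

**Lemma 2.5.** (cf. [3]) *Let $M=C^I$ and $F\subset M$. Let $\mathcal N$ be the set of nonexpansive mappings $M\to M$ fixing every point of $F$. Suppose that for each $y\in M$ there is $P\in\mathcal N$ with $Py\in F$. Then $F$ is a nonempty nonexpansive retract of $M$.*

*Proof.* The set $\mathcal N$ is closed under composition. It is compact under pointwise convergence in the product weak topology. Order by extension the maps $Q:Y\to F$, with $Y\subset M$, which are restrictions of members of $\mathcal N$.

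For a chain of such maps, the sets $\{P\in\mathcal N:P|_Y=Q\}$ are nonempty, closed and nested, so the chain has an upper bound. Let $Q=P|_Y$ be maximal. If $y\notin Y$, choose $P'\in\mathcal N$ with $P'Py\in F$. Then $P'P$ extends $Q$ to $Y\cup\{y\}$, a contradiction. Thus $Y=M$. ∎

A C\*-algebra is *scattered* if each self-adjoint element has countable spectrum. For compact Hausdorff $K$, it is classical that $C(K)$ is scattered if and only if $K$ is scattered. We use the following known structure theorem.

**Lemma 2.6.** (see [11]) *A scattered C\*-algebra $A$ has an increasing chain of closed two-sided ideals $\{I_\xi\}_{\xi\le\gamma}$ such that $I_0=\{0\}$, $I_\gamma=A$, $I_\lambda=\overline{\bigcup_{\xi<\lambda}I_\xi}$ for limit $\lambda$, and each $I_{\xi+1}/I_\xi$ is isomorphic to the C\*-algebra of compact operators on a Hilbert space.*

## 3. Main results

The fixed point theorem will be proved under the following conditions:

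**(r1)** $X$ is a transfinitely smoothable Banach space;

**(r2)** $C\subset X$ is nonempty, weakly compact and convex;

**(r3)** $S_0,S_1,\dots:C\to C$ are pairwise commuting asymptotically nonexpansive mappings, each with its own sequence $\{\theta_n\}$.

Put $\Omega=\bigcap_{k}\mathrm{Fix}(S_k)$. We do not assume that $\Omega\ne\emptyset$.

For a set $I$, let $\Delta(I)$ denote the finitely supported probability vectors on $I$ with *rational* entries, under the $\ell_1$-distance. The set $\Delta=\Delta(\mathbb N)$ is countable. For $p\in\Delta$ write $\nu(p)=\min\operatorname{supp}p$, and put $\Delta_l=\{p\in\Delta:\nu(p)\ge l\}$. A sequence $\{p^m\}\subset\Delta$ *escapes* if $\nu(p^m)\to\infty$.

**Algorithm 3.1.** (Backward Halpern rule)

*Initial Step:* Take a convex set $M$ of diameter at most $D<\infty$ in a normed space, anchors $y_j\in M$, and $\kappa_j$-Lipschitzian mappings $G_j:M\to M$ ($j\in\mathbb N$), where $\kappa_j\ge1$ and $\kappa=\prod_j\kappa_j<\infty$. Let $p\in\Delta$.

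*Step 1.* Put $s_j=\sum_{i\ge j}p_i$. Set $\alpha_j=1-(s_{j+1}/s_j)^2$ if $s_j>0$, and $\alpha_j=1$ if $s_j=0$.

*Step 2.* Compute $u_j=u_j(p)$, in decreasing order of $j$, from
$$u_j=G_j\big(\alpha_jy_j+(1-\alpha_j)u_{j+1}\big).\tag{3}$$

The rule is well defined because $\alpha_j=1$ for $j\ge\max\operatorname{supp}p$. Also $\alpha_j=0$ for $j<\nu(p)$, so
$$u_j=G_ju_{j+1},\qquad\forall j<\nu(p).\tag{4}$$

**Lemma 3.2.** *The following hold for every $l\in\mathbb N$.*

(a) *If $p,p'\in\Delta_l$, then $\|u_l(p)-u_l(p')\|\le4\kappa D\|p-p'\|_1$.*

(b) *If $\tilde u_l(p)$ is computed from other anchors $\tilde y_j$, then $\|u_l(p)-\tilde u_l(p)\|\le\big(\prod_{j\ge l}\kappa_j\big)\sup_j\|y_j-\tilde y_j\|$.*

*Proof.* Part (b) follows from (3) by downward induction. For (a), mark the quantities belonging to $p'$ by primes. We have the identity
$$\alpha y+(1-\alpha)u-\alpha'y-(1-\alpha')u'=(1-\alpha)(u-u')+(\alpha-\alpha')(y-u').$$
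This and its symmetric counterpart give
$$\|u_j-u_j'\|\le\kappa_j\big[\min\{1-\alpha_j,1-\alpha_j'\}\,\|u_{j+1}-u_{j+1}'\|+D|\alpha_j-\alpha_j'|\big].$$
Since $s_l=s_l'=1$, we have
$$\prod_{l\le i<j}\min\{1-\alpha_i,1-\alpha_i'\}\le\min\{s_j^2,s_j'^2\}\le s_js_j'.$$
If $s_js_j'>0$, then $|\alpha_j-\alpha_j'|\le2|p_j/s_j-p_j'/s_j'|$. Consequently,
$$\|u_l-u_l'\|\le2\kappa D\sum_j|p_js_j'-p_j's_j|\le2\kappa D\sum_j\big(|p_j-p_j'|+p_j'|s_j-s_j'|\big)\le4\kappa D\|p-p'\|_1.\qquad∎$$

**Definition 3.3.** A map from $\Delta$ into a Banach space is *admissible* if it is Lipschitzian and has relatively weakly compact range. Let $\mathcal X$ be a class of Banach spaces.

(i) $\mathcal X$ *concentrates* if, for every countable family of admissible maps $h_i$ into members of $\mathcal X$, there is one escaping sequence $\{p^m\}$ such that each $\{h_i(p^m)\}_m$ converges in norm.

(ii) $\mathcal X$ *almost concentrates* if the following holds for every finite $\mathcal X_0\subset\mathcal X$ and every $\varepsilon>0$. For every countable family of $1$-Lipschitzian admissible maps $h_i$ into members of $\mathcal X_0$, there are an escaping sequence $\{p^m\}$ and points $z_i$ such that $\limsup_m\|h_i(p^m)-z_i\|\le\varepsilon$ for all $i$.

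Clearly (i) implies (ii). By the Eberlein–Šmulian theorem and a diagonal argument, every escaping sequence has a subsequence along which countably many given admissible maps all converge weakly.

**Lemma 3.4.** *If $\mathcal Y$ concentrates, then the class of spaces smoothable over $\mathcal Y$ almost concentrates.*

*Proof.* Let $\mathcal X_0$, $\varepsilon$ and $h_1,h_2,\dots$ be as in Definition 3.3(ii). On each member of $\mathcal X_0$ fix $|\cdot|$ and $\mathcal T$ as in Definition 2.1. After rescaling, $\|\cdot\|\le|\cdot|\le L\|\cdot\|$ with a single constant $L$ independent of $\varepsilon$. Let $\tau$ be the least of the finitely many numbers supplied by (1). Fix an integer $k\ge1/(\varepsilon\tau)$ and put $s=2L/k$.

For $j=k,k-1,\dots,0$ we construct maps $h_{i,j}$ on the Cartesian power $\Delta^j$. They will take values in the weak closure of $h_i(\Delta)$ and be $(L/k)$-Lipschitzian for $|\cdot|$ in each variable. Start with
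$$h_{i,k}(q_1,\dots,q_k)=h_i\big((q_1+\dots+q_k)/k\big).$$

Suppose that the $h_{i,j}$ are defined. The maps $q\mapsto Th_{i,j}(\mathbf q,q)$, over all $i$, all $\mathbf q\in\Delta^{j-1}$ and all relevant $T\in\mathcal T$, form a countable admissible family with values in members of $\mathcal Y$. Choose an escaping sequence $\{q^{j,m}\}_m$ along which they all converge in norm. After passing to a subsequence, we may define
$$h_{i,j-1}(\mathbf q)=\text{w-}\lim_m h_{i,j}(\mathbf q,q^{j,m}).$$
The Lipschitz bounds pass to weak limits. Since $\Delta$ has diameter $2$,
$$\big\{h_{i,j}(\mathbf q,q^{j,m})-h_{i,j-1}(\mathbf q)\big\}_m\ \text{ is $\mathcal T$-null and bounded by $s$ in $|\cdot|$.}\tag{5}$$

Let $z_i$ be the constant $h_{i,0}$, and put $R_j=s/\tau+2j\varepsilon s$. Fix $n\ge1$. By (5) and Lemma 2.3, we can successively choose $q_j\in\Delta_n$ far enough along $\{q^{j,m}\}_m$ that
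$$|h_{i,j}(q_1,\dots,q_j)-z_i|\le R_j,\qquad\forall i\le n,\ j=1,\dots,k.$$
Then $p^n=(q_1+\dots+q_k)/k$ lies in $\Delta_n$, and $\|h_i(p^n)-z_i\|\le R_k\le6L\varepsilon$ for $i\le n$. As $\varepsilon$ was arbitrary, the conclusion follows. ∎

The points $z_i$ depend on $\varepsilon$ and need not converge as $\varepsilon\to0$. To overcome this, we add one vertex to the simplex for every infinite countable ordinal and then use separability.

**Lemma 3.5.** *Every class which almost concentrates, concentrates.*

*Proof.* Let $h_i:\Delta\to X_i$ ($i\ge1$) be admissible maps into members of the class. After scaling, they are $1$-Lipschitzian. The weak closure $C_i$ of $h_i(\Delta)$ is weakly compact, norm closed and norm separable. Thus $Z=\prod_iC_i$ is a complete separable metric space under
$$d(z,z')=\sup_i\min\{2^{-i},\|z_i-z_i'\|\}.$$
Put $h=(h_i)_i$. We must find an escaping sequence along which $h$ converges in $Z$.

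Write each ordinal as $\xi=\mu+n(\xi)$, where $\mu$ is zero or a limit ordinal and $n(\xi)\in\mathbb N$. For $p\in\Delta(\omega_1)$ set
$$w(p)=\sum_{\xi\in\operatorname{supp}p}2^{-n(\xi)}.$$
For every countable limit ordinal $\mu$, fix a strictly increasing sequence $\eta_j^\mu\uparrow\mu$ with $n(\eta_j^\mu)\ge j$. For $q\in\Delta$, let $q[\mu]\in\Delta(\mu)$ give mass $q_j$ to $\eta_j^\mu$. Then
$$w(q[\mu])\le2^{1-\nu(q)}.\tag{6}$$

**Step 1.** We extend each $h_i$ to a $1$-Lipschitzian map $\Delta(\omega_1)\to C_i$ by transfinite recursion.

At limit stages we take unions. Suppose that the maps are defined on $\Delta(\xi)$, where $\xi=\mu+n\ge\omega$ and $n=n(\xi)$. Each element of the countable set $\Delta(\xi+1)$ is uniquely of the form $v+t\mathbf 1_\xi$, where $v$ is supported below $\xi$ and $\mathbf 1_\xi$ is the unit mass at $\xi$. The maps
$$q\mapsto h_i(v+tq[\mu]),\qquad q\in\Delta,$$
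are admissible and $1$-Lipschitzian, and there are countably many of them.

Apply Definition 3.3(ii), with $\varepsilon=2^{-n-1}$, to those with $i\le n$. Pass to a subsequence $\{q^{\xi,m}\}_m$ along which all of them, for all $i$, converge weakly. Define
$$h_i(v+t\mathbf 1_\xi)=\text{w-}\lim_mh_i\big(v+tq^{\xi,m}[\mu]\big).$$
This agrees with the old map when $t=0$. It is $1$-Lipschitzian because $\|v+tq-v'-t'q\|_1\le\|v-v'\|_1+|t-t'|$ for every probability vector $q$.

For $i\le n$, the weak limit is within $\varepsilon$ of the point supplied by Definition 3.3(ii). The coordinates $i>n$ contribute at most $2^{-n}$ to $d$. Hence
$$\limsup_m d\big(h(v+tq^{\xi,m}[\mu]),\,h(v+t\mathbf 1_\xi)\big)\le2^{-n(\xi)}.\tag{7}$$

**Step 2.** Let $\lambda$ be zero or a countable limit ordinal. We show that for every $p$ supported in $[\lambda+\omega,\omega_1)$ and every $\varepsilon>0$, there is $p'$ supported in $[\lambda,\lambda+\omega)$ such that
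$$w(p')<\varepsilon,\qquad d(h(p),h(p'))<w(p)+\varepsilon.\tag{8}$$

More generally, let $p$ be supported in $[\lambda,\omega_1)$. Split $w(p)=w_-(p)+w_+(p)$, where $w_-$ collects the vertices below $\lambda+\omega$ and $w_+$ the others. We prove, by transfinite induction on $\xi=\max\operatorname{supp}p$, that there is $p'$ supported in $[\lambda,\lambda+\omega)$ with
$$w(p')<w_-(p)+\varepsilon,\qquad d(h(p),h(p'))<w_+(p)+\varepsilon.$$

If $\xi<\lambda+\omega$, take $p'=p$. Otherwise $\xi=\mu+n(\xi)$ with a limit ordinal $\mu>\lambda$. Write $p=v+t\mathbf 1_\xi$ and put $\tilde p=v+tq^{\xi,m}[\mu]$. By (6) and (7), for large $m$ the vector $\tilde p$ is supported in $[\lambda,\xi)$ and satisfies
$$w_-(\tilde p)<w_-(p)+\tfrac\varepsilon3,\qquad w_+(\tilde p)<w_+(p)-2^{-n(\xi)}+\tfrac\varepsilon3,\qquad d(h(p),h(\tilde p))<2^{-n(\xi)}+\tfrac\varepsilon3.$$
The induction hypothesis, applied to $\tilde p$ and $\varepsilon/3$, gives the required $p'$. The case $w_-(p)=0$ is (8).

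**Step 3.** We construct the convergent sequence.

For $\lambda<\omega_1$, let $A_\lambda$ be the closure in $Z\times\mathbb R$ of
$$\{(h(p),w(p)):\operatorname{supp}p\subset[\lambda,\omega_1)\}.$$
These nonempty closed sets decrease with $\lambda$, and they are eventually constant. Indeed, for each member of a countable base which misses some $A_\lambda$, choose one such $\lambda$. The sets do not change beyond the supremum of the chosen ordinals, which is countable.

Fix a countable limit ordinal $\lambda$ with $A_\lambda=A_{\lambda+\omega}$. Let $(z,s)\in A_\lambda$ and $\varepsilon>0$. Approximate $(z,s)$ by $(h(p),w(p))$ with $p$ supported in $[\lambda+\omega,\omega_1)$, and apply (8). This yields $(z',s')\in A_\lambda$ with
$$0\le s'<\varepsilon,\qquad d(z,z')<s+3\varepsilon.$$
Repeating this with $\varepsilon=2^{-1},2^{-2},\dots$ produces a Cauchy sequence. Its limit is a point $(z^*,0)\in A_\lambda\subset A_\omega$.

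Finally, apply (8) with $\lambda=0$ to vectors supported in $[\omega,\omega_1)$ that approximate $(z^*,0)$. We obtain $p^m\in\Delta$ with $h(p^m)\to z^*$ and $w(p^m)\to0$. Since $w(p^m)\ge2^{-\nu(p^m)}$, this sequence escapes. ∎

**Theorem 3.6.** *Let $X$ be transfinitely smoothable. Let $h_i:\Delta_{l_i}\to X$ be countably many Lipschitzian maps with relatively weakly compact ranges. Then there is an escaping sequence $\{p^m\}$ such that $h_i(p^m)$ converges in norm, as $m\to\infty$, for every $i$.*

*Proof.* We show by induction that $\mathfrak S_\xi$ concentrates for all $\xi\le\omega_1$. The case $\xi=0$ is vacuous, and Lemmas 3.4 and 3.5 give the successor step. If $\xi$ is a limit ordinal, every finite subclass of $\mathfrak S_\xi$ lies in an earlier class. So $\mathfrak S_\xi$ almost concentrates, and Lemma 3.5 applies again.

Extend $h_i$ to $\Delta$ by first moving all mass below $l_i$ to $l_i$, which is a $1$-Lipschitzian operation. Since $\Delta$ is countable, all ranges lie in one separable closed subspace of $X$. This subspace belongs to $\mathfrak S$, and the extended maps are admissible as maps into it. ∎

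**Theorem 3.7.** *Suppose that (r1)–(r3) hold. Then $\Omega$ is nonempty and is a nonexpansive retract of $C$.*

*Proof.* Put $D=\operatorname{diam}C$. In the first two steps, $S:C\to C$ is an arbitrary asymptotically nonexpansive mapping, with sequence $\{\theta_n\}$.

**Step 1.** We show that the set of two-sided orbits
$$\mathcal O=\{a\in C^{\mathbb Z}:a_{n+1}=Sa_n\ \ \forall n\in\mathbb Z\}$$
is a nonempty nonexpansive retract of $C^{\mathbb Z}$.

Choose integers $n_j\ge1$ with $\theta_{n_j}\le2^{-j}$, and put $N_0=0$, $N_{j+1}=N_j+n_j$. For $b\in C^{\mathbb Z}$, let $u_j(p;b)$ be generated by Algorithm 3.1 on $C$ with
$$G_j=S^{n_j},\qquad\kappa_j=1+2^{-j},\qquad y_j=b_{-N_{j+1}}.$$
For $n\in\mathbb Z$, let $l(n)$ be the least $l$ with $n+N_l\ge0$. Define $P_p:C^{\mathbb Z}\to C^{\mathbb Z}$ by
$$(P_pb)_n=S^{\,n+N_{l(n)}}u_{l(n)}(p;b).$$
If $b\in\mathcal O$, downward induction gives $u_j(p;b)=b_{-N_j}$, and hence $P_pb=b$.

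Suppose that $j=\nu(p)>l(n)$. By (4), $(P_pb)_n=S^{n+N_j}u_j(p;b)$. The same formula holds for $n+1$, since $l(n+1)\le l(n)$. Using Lemma 3.2(b), we get
$$(P_pb)_{n+1}=S(P_pb)_n,\tag{9}$$
$$\|(P_pb)_n-(P_pb')_n\|\le(1+\theta_{n+N_j})\prod_{i\ge j}(1+2^{-i})\,\|b-b'\|_\infty.\tag{10}$$

Now fix $b$. By Lemma 3.2(a), each map $p\mapsto u_l(p;b)$ is Lipschitzian from $\Delta_l$ into $C$. Theorem 3.6 gives an escaping sequence $\{p^m\}$ along which they all converge in norm. Since $S$ is continuous, each coordinate of $P_{p^m}b$ converges in norm, and (9) shows that the limit lies in $\mathcal O$.

Define $P$ on all of $C^{\mathbb Z}$ by $(Pb')_n=\text{w-}\lim_{\mathcal U}(P_{p^m}b')_n$. For each fixed $n$, the constant in (10) tends to $1$ along $\{p^m\}$, so $P$ is nonexpansive. It fixes $\mathcal O$ pointwise, and $Pb\in\mathcal O$. Lemma 2.5 therefore gives a nonexpansive retraction $Q:C^{\mathbb Z}\to\mathcal O$.

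**Step 2.** We show that $\mathrm{Fix}(S)$ is a nonempty nonexpansive retract of $C$.

Let $\sigma$ be the shift, $(\sigma b)_n=b_{n+1}$. It is an isometry of $C^{\mathbb Z}$ preserving $\mathcal O$. Hence $T=\sigma Q$ is nonexpansive and takes values in $\mathcal O$. Let $J_j$ be its resolvents from Lemma 2.4.

For $x\in C$, run Algorithm 3.1 on $C^{\mathbb Z}$ with $G_j=J_j$ and with every anchor equal to the constant sequence $\bar x$. Write $u=u_0(p)$, and let $H_px\in C$ be the coordinate of $Qu$ with index $0$.

By Lemma 3.2, $H_px$ is Lipschitzian in $p$ and nonexpansive in $x$. If $Sx=x$, then $\bar x\in\mathcal O\cap\mathrm{Fix}(T)$, so $H_px=x$.

Apply the first bound in (2) at $j=\nu(p)$. For $j<\nu(p)$, apply (4) and the second bound in (2). This gives $\|u-Tu\|_\infty\le D/(\nu(p)+1)$. Since $QTu=Tu=\sigma Qu$,
$$\|H_px-SH_px\|\le\|Qu-\sigma Qu\|_\infty=\|Qu-QTu\|_\infty\le\frac D{\nu(p)+1}.\tag{11}$$

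Fix $x$. By Theorem 3.6, $H_{p^m}x$ converges in norm along some escaping sequence. By (11), its limit lies in $\mathrm{Fix}(S)$. The pointwise weak limit of $H_{p^m}$ along $\mathcal U$ is nonexpansive, fixes $\mathrm{Fix}(S)$ pointwise, and sends $x$ into $\mathrm{Fix}(S)$. Lemma 2.5, with $I$ a singleton, proves the claim.

**Step 3.** We show the assertion for $\Omega$.

Put $F_j=\bigcap_{k\le j}\mathrm{Fix}(S_k)$. By Step 2, there is a nonexpansive retraction $R_0$ of $C$ onto $F_0$. Suppose that $R_j$ is a nonexpansive retraction onto $F_j$. Commutativity gives $S_{j+1}F_j\subset F_j$. Consequently,
$$(S_{j+1}R_j)^n=S_{j+1}^nR_j,\qquad\mathrm{Fix}(S_{j+1}R_j)=F_{j+1}.$$
Thus $S_{j+1}R_j$ is asymptotically nonexpansive, and Step 2 yields a nonexpansive retraction $R_{j+1}$ onto $F_{j+1}$.

Run Algorithm 3.1 on $C$ with $G_j=R_j$ and all anchors equal to $x$, and put $H'_px=u_0(p)$. By Lemma 3.2, $H'_px$ is Lipschitzian in $p$ and nonexpansive in $x$. It equals $x$ when $x\in\Omega$. Since the $F_j$ decrease, (4) gives $H'_px\in F_{\nu(p)}$.

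For each $x$, Theorem 3.6 supplies an escaping sequence along which $H'_{p^m}x$ converges in norm. The limit belongs to every closed set $F_j$, hence to $\Omega$. Taking the pointwise weak limit of $H'_{p^m}$ along $\mathcal U$ and applying Lemma 2.5 finishes the proof. ∎

## 4. Applications

A norm is *asymptotically uniformly smooth* if for every $\varepsilon>0$ there is $\tau>0$ with the following property. For each unit vector $x$ there is a closed finite-codimensional subspace $Y$ such that $\|x+y\|\le1+\varepsilon\tau$ for all $y\in Y$ with $\|y\|\le\tau$. The usual norm of $c_0$ and all uniformly smooth norms have this property. Every superreflexive space admits an equivalent uniformly smooth norm [9].

**Proposition 4.1.** (i) *Every space with an equivalent asymptotically uniformly smooth norm belongs to $\mathfrak S_1$.*

(ii) *Every $c_0$-sum or $\ell_r$-sum ($1<r<\infty$) of transfinitely smoothable spaces is transfinitely smoothable.*

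*In particular, every renorming of these spaces has the w-FPP for asymptotically nonexpansive mappings.*

*Proof.* (i) Use the asymptotically uniformly smooth norm and $\mathcal T=\emptyset$. If $x_m\rightharpoonup0$ and $|x_m|\le\tau$, then the distance from $x_m$ to the $\tau$-ball of any closed finite-codimensional subspace tends to zero. This proves (1) for $|x|=1$. The case $|x|\le1$ follows because the left side of (1) is convex in $x$.

(ii) A separable subspace lies in the sum of countably many separable closed subspaces of the summands. These belong to $\mathfrak S$. On their sum, let $\mathcal T$ consist of the coordinate projections. Approximate $x$ by finitely supported vectors. For $\mathcal T$-null $\{x_m\}$ with $\|x_m\|\le\tau$ and $\|x\|\le1$, we get
$$\limsup_m\|x+x_m\|\le\begin{cases}(1+\tau^r)^{1/r}&\text{in the $\ell_r$-sum,}\\ \max\{1,\tau\}&\text{in the $c_0$-sum.}\end{cases}$$
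Hence (1) holds for small $\tau$. The last assertion follows from Theorem 3.7. ∎

**Theorem 4.2.** *For a C\*-algebra $A$, the following are equivalent:*

(i) *$A$ is scattered;*

(ii) *$A$ is transfinitely smoothable;*

(iii) *under every equivalent norm, $A$ has the w-FPP for asymptotically nonexpansive mappings;*

(iv) *under its own norm, $A$ has the w-FPP for nonexpansive mappings.*

*In particular, for compact Hausdorff $K$, the real or complex space $C(K)$ has the w-FPP, for either class of mappings, if and only if $K$ is scattered.*

*Proof.* Theorem 3.7 gives (ii)⇒(iii), and (iii)⇒(iv) is immediate.

(iv)⇒(i). Suppose that a self-adjoint $b\in A$ has uncountable spectrum. The spectrum contains a Cantor set $\Gamma$ with $0\notin\Gamma$. Extend each real $g\in C(\Gamma)$ to $\mathbb R$ by setting $g(0)=0$, interpolating affinely on the bounded gaps of $\Gamma\cup\{0\}$, and keeping it constant on the unbounded gaps. Then $g\mapsto g(b)$ is a linear isometry into the self-adjoint part of $A$. By the Banach–Mazur theorem, $C(\Gamma)$ contains $L_1[0,1]$ isometrically. Alspach's example [1] now contradicts (iv). This argument also covers real $C(K)$.

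(i)⇒(ii). Every separable subspace lies in a separable C\*-subalgebra, which is again scattered. So assume that $A$ is separable, and take the ideals of Lemma 2.6. We prove by induction that $I_\xi\in\mathfrak S$. Let $\xi>0$, write $B=I_\xi$, and assume the assertion for all smaller ordinals.

Choose a strictly positive element $b\in B$ and numbers $t_n\downarrow0$ outside its countable spectrum. The spectral projections $e_n=\mathbf 1_{(t_n,\infty)}(b)$ belong to $B$ and form an increasing approximate unit.

First, each corner $E_n=e_nBe_n$ belongs to $\mathfrak S$. If $\xi$ is a limit ordinal, then for some $\eta<\xi$ the image of $e_n$ in $B/I_\eta$ has norm less than $1$. Being a projection, this image is zero, so $E_n\subset I_\eta$. If $\xi=\eta+1$, the image of $e_n$ in $B/I_\eta$ has finite rank. Then $E_n$ is the direct sum of $E_n\cap I_\eta$ and a finite-dimensional space, and Proposition 4.1 applies.

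Next, each row $e_lB$ belongs to $\mathfrak S$. Let $\mathcal T$ consist of the operators $x\mapsto xe_n$ from $e_lB$ into $E_n$, for $n\ge l$. Let $x\in e_lB$ and let $\{x_m\}$ be $\mathcal T$-null. The estimate
$$\|x_mx^*\|\le\|x_me_n\|\,\|x\|+\|x_m\|\,\|x^*-e_nx^*\|$$
shows that $x_mx^*\to0$. Expanding $(x+x_m)(x+x_m)^*$, we obtain
$$\limsup_m\|x+x_m\|^2\le\|x\|^2+\limsup_m\|x_m\|^2,$$
which implies (1). The column $Be_l$ is real-linearly isometric to $e_lB$ through the involution, so it too belongs to $\mathfrak S$.

Finally, on $B$ let $\mathcal T$ consist of the operators $x\mapsto e_nx$ and $x\mapsto xe_n$. If $\{x_m\}$ is $\mathcal T$-null, then $x_m-(1-e_n)x_m(1-e_n)\to0$ for each $n$. Moreover, $e_nxe_n\to x$ and
$$\|e_nxe_n+(1-e_n)x_m(1-e_n)\|\le\max\{\|x\|,\|x_m\|\}.$$
Thus (1) holds with $\tau=1$, and $B\in\mathfrak S$. ∎

We end with the HVI over the CFPP constraint. Once the retraction of Theorem 3.7 is available, the argument is the standard one of Reich [19] and Xu [22]. Let $\mathcal J$ denote the normalized duality mapping. If the norm is uniformly Gâteaux differentiable, then $\mathcal J$ is single-valued and norm-to-weak\* uniformly continuous on bounded sets.

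**Corollary 4.3.** *Assume (r1)–(r3), and suppose that the norm of $X$ is uniformly Gâteaux differentiable. Let $f:C\to C$ be a contraction with constant $\delta<1$. Then there is exactly one $x^*\in\Omega$ such that*
$$\langle x^*-f(x^*),\mathcal J(y-x^*)\rangle\ge0,\qquad\forall y\in\Omega.\tag{12}$$

*Proof.* Let $R:C\to\Omega$ be a nonexpansive retraction, and define $x_n\in C$ by $x_n=\frac1nf(x_n)+(1-\frac1n)Rx_n$. Then $\|x_n-Rx_n\|\to0$. For $y\in\Omega$ we have $\langle x_n-Rx_n,\mathcal J(x_n-y)\rangle\ge0$, and therefore
$$\langle x_n-f(x_n),\mathcal J(x_n-y)\rangle\le0.\tag{13}$$

The continuous convex function $\varphi(y)=\lim_{\mathcal U}\|x_n-y\|^2$ attains its minimum on $C$ and satisfies $\varphi(Ry)\le\varphi(y)$. Hence it has a minimizer $x^*\in\Omega$. Put $v=f(x^*)-x^*$. For $0<t<1$,
$$0\le\varphi(x^*+tv)-\varphi(x^*)\le-2t\lim_{\mathcal U}\langle v,\mathcal J(x_n-x^*-tv)\rangle.$$
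Dividing by $t$ and letting $t\downarrow0$ gives $\lim_{\mathcal U}\langle v,\mathcal J(x_n-x^*)\rangle\le0$.

On the other hand, (13) gives $(1-\delta)\|x_n-x^*\|^2\le\langle v,\mathcal J(x_n-x^*)\rangle$. So $x_n\to x^*$ in norm along $\mathcal U$, and (13) yields (12). If $x^*$ and $y^*$ both solve (12), adding their inequalities gives $(1-\delta)\|x^*-y^*\|^2\le0$. ∎

**Remark 4.4.** The parameter sequences and retractions above are obtained nonconstructively, and the proofs give no rate of convergence. We do not know whether Theorems 3.6 and 3.7 hold in every reflexive space. Condition (r1) enters Theorem 3.7 only through Theorem 3.6, so any extension of the concentration theorem extends the fixed point theorem as well.
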